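# The price of a missing mask: exact limits of robust GAN-inversion with an inversion oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust GAN-inversion (RGI; Mou et al., 2023) restores an image without being told which pixels are corrupted. Its guarantees concern the global minimizer of a nonconvex problem, and they assume that the generator has no approximation gap. We determine how far such guarantees can be made efficient and stable when masked inversion is an exact oracle and the generator is otherwise a black box. Suppose that pixel values are bounded, at most $k$ pixels are corrupted, and any $2k$ pixels carry at most a fraction $\theta$ of the squared distance between two generated images. We find the optimal worst-case ratio of squared restoration error to squared approximation gap, up to an arbitrarily small additive error per pixel. (i) With unlimited computation it is $1/(1-\theta)$, with or without the mask. (ii) With a number of oracle calls subexponential in $k$, it is $(1+\theta)/(1-\theta)$ if the mask is known. (iii) With the same budget and no mask, it is $1/(1-2\theta)$ for $1/4\le\theta<1/2$, and infinite for $\theta\ge1/2$. The algorithms in (ii) and (iii) use a number of calls that does not depend on the image size. For every $\theta>1/2$, we construct instances on which the RGI theorems apply, yet recovering the image or the mask takes $e^{\Omega(k)}$ calls.

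## 1 Introduction

A pre-trained generator $G$ can fill in the damaged part of an image by fitting the undamaged part (Yeh et al., 2017). The basic operation is *masked inversion*. Given a target $y\in\mathbb R^N$ and pixel weights $w_i\ge0$, it finds

$$\hat z\in\arg\min_z\sum_{i=1}^N w_i\,(y_i-G(z)_i)^2. \tag{1}$$

When the damaged region of an input $x$ is unknown, Mou et al. (2023) learn a mask $M$ together with the latent code:

$$\min_{z,M}\ \|(\mathbf 1-M)\odot(x-G(z))\|_2^2+\lambda\|M\|_1. \tag{2}$$

Suppose that $G$ is continuous, $z$ is bounded, and a unique code $z^*$ makes $x-G(z)$ sparsest. Their Theorems 1 and 2 show that global minimizers of Equation 2 converge to $z^*$ as $\lambda\downarrow0$, and that $M$ has exactly the right support for small $\lambda$. In their experiments, RGI comes close to methods that are given the mask.

Two questions remain. The first is **the computational cost of not knowing the mask**. For fixed $M$, Equation 2 is an instance of Equation 1, so one may hope that a good masked solver is all that mask-free restoration needs. The second is **the amplification of the approximation gap**. Mou et al. identify this gap as a main source of error, but their theorems assume that it vanishes.

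We answer both questions in a model where Equation 1 is solved exactly at unit cost. Our contributions are as follows.

**Methodologically**, we give an algorithm and a matching lower bound (Theorems 2 and 3). Together with a short benchmark (Theorem 1), they determine Table 1.

| | Mask known | Mask-free |
|---|---|---|
| Unlimited computation | $\dfrac1{1-\theta}$ | $\dfrac1{1-\theta}$ |
| $e^{o(k)}$ oracle calls | $\dfrac{1+\theta}{1-\theta}$ | $\dfrac1{1-2\theta}$ if $\frac14\le\theta<\frac12$; $\ \infty$ if $\theta\ge\frac12$ |

*Table 1: Optimal amplification of the squared gap when any $2k$ pixels carry at most a fraction $\theta$ of each squared distance. Pixel values are bounded, the worst case includes the image size, and an arbitrarily small additive error per pixel is allowed.*

**Practically**, the results say when a black-box masked solver is enough for mask-free inpainting and pixel-wise anomaly detection. It is enough whenever every $k$ pixels carry a share of each squared distance bounded below one half (Theorem 4). Above one half, exponentially many calls can be necessary even though Equation 2 has the correct minimizer.

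## 2 Related literature

**Generative priors under outliers.** Dhar et al. (2018), Yi et al. (2018) and Jalal et al. (2020) prove recovery guarantees with sparse deviations or outliers. Like those of Mou et al., these guarantees concern exact or approximate global minimizers of a robust objective.

**Recovery with a least-squares oracle.** The closest published result that we know is the SPIN algorithm of Hegde and Baraniuk (2012). It separates signals from two arbitrary manifolds by unweighted projections, and it also handles compressed measurements. Its guarantee requires incoherence below $1/11$, which for $k$-sparse corruptions means $\theta<1/121$. We allow weighted projections, extend the range to $\theta<1/2$, and show that it ends there.

Antonante et al. (2020) build outlier rejection on global least-squares solvers and prove worst-case inapproximability. Our lower bound instead concerns well-conditioned instances and matches an algorithm. For trimming and reweighting in linear and generalized linear models, see Bhatia et al. (2015), Shen and Sanghavi (2019) and Peng et al. (2023).

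**Techniques.** Our algorithms use online gradient descent (Zinkevich, 2003), in the spirit of approachability (Blackwell, 1956). Theorem 4 borrows the filtering invariant of robust statistics (Diakonikolas et al., 2016). The lower bound follows the information-hiding approach of Nemirovski and Yudin (1983). Building a decoder by Lipschitz extension, as in Theorem 1, is a known device (e.g., Cohen et al., 2022).

## 3 Limits of robust GAN-inversion

We first describe the model and the benchmark with unlimited computation. We then give the algorithm and the lower bound, and close with a discussion. All proofs are in the appendices.

**Overview.** An instance consists of a continuous generator $G:[-1,1]^d\to[0,1]^N$ with range $X$, a true image $u^*\in X$, an input $x\in[0,1]^N$, and a set $S$ of at most $k$ corrupted pixels. Nothing is assumed about $x$ on $S$. The squared *approximation gap* is

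$$\Delta=\|(x-u^*)_{S^c}\|^2 .$$

An input outside $[0,1]^N$ can be clipped, which does not increase $\Delta$.

A *mask-free* algorithm receives $x$ and the parameters of the instance class defined below. A *masked* algorithm also receives $S$. Both access $G$ only through *calls*, which are of two kinds.

- An *inversion call* submits any $w\in\mathbb R_{\ge0}^N$ and $y\in\mathbb R^N$. It receives a minimizer $\hat z$ of Equation 1 and the image $G(\hat z)$. Ties may be broken arbitrarily.
- An *evaluation call* submits $z$ and receives $G(z)$. For piecewise linear $G$, it also receives the Jacobian of a linear piece containing $z$.

Our algorithms use only inversion calls. Our lower bound allows both kinds.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $h_I$ for the restriction of $h$ to a pixel set $I$, and $C$ for absolute constants. The quantity $\|h\|_{(m)}=\max_{|I|\le m}\|h_I\|$ is a norm. Define

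$$\theta_m(G)=\sup_{u\ne u'\in X}\frac{\|u-u'\|_{(m)}^2}{\|u-u'\|^2}.$$

The class $\mathcal C(N,k,m,\theta)$ consists of the instances with $\theta_m(G)\le\theta$, where $0<\theta<1$. Table 1 is the case $m=2k$.

### 3.1 Restoration with unlimited computation

**Theorem 1** (The mask is statistically free). *Let $m\ge2k$. There is an estimate $\hat u$, depending only on $G$, $x$ and the class parameters, such that*

$$\|\hat u-u^*\|^2\le\frac{\Delta}{1-\theta}$$

*throughout $\mathcal C(N,k,m,\theta)$. If $A<1/(1-\theta)$ and $N/m$ is large enough, no estimate satisfies $\|\hat u-u^*\|^2\le A\Delta$ throughout the class, even if it also depends on $S$.*

**Remark:** With unlimited computation, knowing the mask does not improve the worst-case factor. The difference found below is therefore computational.

### 3.2 Restoration with an inversion oracle

Write $t^*=u^*-x$ and $\xi_i^*=1\{i\in S\}$. For each pixel, the algorithm keeps a *belief* about $(\xi^*_i,t^*_i)$, that is, a probability law on $\{0,1\}\times[-1,1]$. The belief is only a bookkeeping device, and nothing is assumed to be random. We store its five moments $\zeta_i=\mathbb E\,\phi(\xi,t)$, where

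$$\phi(\xi,t)=\big(\xi,\ \xi t,\ \xi t^2,\ (1-\xi)t,\ (1-\xi)t^2\big).$$

Let $\mathcal K\subset\mathbb R^5$ be the convex hull of the range of $\phi$. A point of $\mathcal K$ determines

$$q=\mathbb E\xi,\qquad \mu=\mathbb Et,\qquad \Gamma=\operatorname{Cov}(\xi,t),\qquad \alpha=\min\{1,\theta/q\},$$

with $\alpha=1$ when $q=0$. Given the belief and a number $v\in[-1,1]$, define

$$f(t)=(\theta-q)_+(t-\mu)^2+2\alpha\Gamma\,(t-\mu),\qquad \pi(\xi)=1-\alpha(1-\xi),$$

$$P(\xi,t)=(\pi(\xi)-\theta)(v-t)^2+f(v)-f(t)+(1-\xi)t^2-(1-2\theta)(t-\mu)^2. \tag{3}$$

For each $\xi$, the function $P$ is quadratic in $t$. It is therefore an affine function of $\phi(\xi,t)$, and we also regard it as an affine function on $\mathcal K$.

**Algorithm.** Set $\eta=T^{-1/2}$ and start anywhere in $\mathcal B=\{\zeta\in\mathcal K^N:\sum_iq_i\le k\}$. Repeat the following $T$ times.

1. Make the inversion call with
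$$w_i=(\theta-q_i)_++\eta,\qquad y_i=x_i+\mu_i-\alpha_i\Gamma_i/w_i,$$
and set $v=G(\hat z)-x$.
2. Form $P_i$ from $\zeta_i$ and $v_i$ by Equation 3. With its coefficients frozen, take one gradient descent step of size $\eta$ on $\sum_iP_i$, and project onto $\mathcal B$.

Return $\hat u=x+\bar\mu$, where $\bar\mu$ is the average of the $T$ vectors $\mu$ used in Step 1.

**Theorem 2** (Upper bounds). *The following hold throughout $\mathcal C(N,k,m,\theta)$.*

*(i) If $\theta<1/2$ and $m\ge k+k/(4\theta)$, the mask-free algorithm above satisfies*

$$\|\hat u-u^*\|^2\le\frac{\Delta+CN/\sqrt T}{1-2\theta}.$$

*(ii) If $m\ge k$, a masked variant with $T$ calls satisfies*

$$\|\hat u-u^*\|^2\le\frac{(1+\theta)\Delta+CN/\sqrt T}{1-\theta}.$$

**Remark:** The algorithm needs neither $\Delta$ nor a mask penalty. In (i), an additive mean squared error $\delta$ costs $O((1-2\theta)^{-2}\delta^{-2})$ calls, regardless of $N$, $k$ and $d$. For $m=2k$, the condition on $m$ reads $\theta\ge1/4$. Each smaller $\theta$ is covered once $m/k$ is large enough.

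### 3.3 Matching lower bounds

For masked algorithms, let $A^*=(1+\theta)/(1-\theta)$. For mask-free algorithms, let $A^*=1/(1-2\theta)$ if $\theta<1/2$, and $A^*=\infty$ otherwise.

**Theorem 3** (Optimality). *Fix $\theta\in(0,1)$, an integer $B\ge2$, a number $0\le A<A^*$, and $\rho>0$. There are $c,\delta>0$ and an integer $L$ such that the following holds for all large $k$, with $N=2Lk$.*

*For every randomized algorithm making at most $e^{ck}$ calls, there are an instance in $\mathcal C(N,k,Bk,\theta)$ and a valid oracle for which*

$$\|\hat u-u^*\|^2\ge A\Delta+\delta N$$

*with probability at least $1-e^{-ck}$. The generator is piecewise linear and has $d\le k$.*

*If $\theta>1/2$ and the algorithm is mask-free, the instance also has $\Delta=0$, and $\|x-G(z)\|_0$ has a unique minimizer $z^*$, with $G(z^*)=u^*$. With the same probability, any mask $\hat S$ that the algorithm outputs has Dice coefficient $2|\hat S\cap S|/(|\hat S|+|S|)\le\rho$.*

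**Remark:** The instances in the last paragraph meet all the hypotheses of Mou et al.'s Theorems 1 and 2. Solving Equation 2 for small $\lambda$ would reveal $S$, so it takes exponentially many calls, although the problem is solved in one call for each fixed $M$. This covers alternating minimization and gradient methods on $(z,M)$, with any restarts and any schedule for $\lambda$.

The threshold $1/2$ does not depend on the choice $m=2k$. Theorem 3 allows any larger fixed multiple of $k$, and the next result allows $m=k$.

**Theorem 4** (Restoration under the weakest condition). *Let $\theta<1/2$. A deterministic mask-free algorithm with at most $(2k+1)T$ calls satisfies*

$$\|\hat u-u^*\|^2\le\frac{12\,(\Delta+CN/\sqrt T)}{(1-2\theta)^2}$$

*throughout $\mathcal C(N,k,k,\theta)$.*

**Remark:** At $\theta_k(G)=1/2$, two images can differ by equal amounts on exactly $2k$ pixels, and then no method can distinguish their corruptions. The range of $\theta$ is thus optimal. We do not claim that the amplification factor in Theorem 4 is optimal.

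### 3.4 Discussions

**Connection to RGI.** RGI learns where the corruption is and always fits the original input. Our algorithm also estimates the value of the corruption and moves the target accordingly. Theorem 3 shows that no other use of weights and targets gives a better factor in the range of Theorem 2.

**Connection to learning with noisy labels.** Take $\theta=1/2$, and a belief with mass $1-q$ at $(0,0)$ and mass $q\le1/2$ at $(1,a)$. Then $2f(v)$ equals $(1-q)v^2-q(v-a)^2$ up to a constant. This has the form of the corrected loss of Natarajan et al. (2013). It is convex exactly when $q\le1/2$, which suggests why the threshold is one half.

**Scope.** The lower bound is an oracle bound for specially constructed generators. It does not cover methods that inspect or alter the network weights, such as the fine-tuning in R-RGI.

## 4 Case Study

We spell out the consequences for the two applications of Mou et al. No experiments are involved.

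### 4.1 Mask-free semantic inpainting

Take $m=2k$ and a subexponential number of calls. At $\theta=1/4$, the optimal factors with and without the mask are $5/3$ and $2$, so the missing mask costs little. At $\theta=0.45$, they are about $2.64$ and $10$. At $\theta=1/2$, they are $3$ and $\infty$, while unlimited computation achieves $2$. Performance comparable to masked inpainting can therefore be guaranteed in this model exactly when $\theta$ stays bounded below $1/2$.

### 4.2 Unsupervised pixel-wise anomaly detection

Suppose that $\Delta=0$, that $\theta_k(G)\le\theta<1/2$, and that $|x_i-u^*_i|\ge a$ on $S$. Theorem 4 gives $\|\hat u-u^*\|<a/2$ after $O\big(kN^2a^{-4}(1-2\theta)^{-4}\big)$ calls. Thresholding $|\hat u-x|$ at $a/2$ then returns $S$ exactly. One more call, with target $x$ and with $S$ masked, returns $u^*$ exactly.

This is an efficient counterpart of exact mask recovery by RGI. For any $\theta>1/2$, Theorem 3 rules out a worst-case guarantee of any fixed positive Dice coefficient with subexponentially many calls.

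## 5 Conclusion

With a black-box inversion oracle, mask-free restoration has a sharp threshold at $\theta=1/2$. For $m=2k$ and $1/4\le\theta<1/2$, losing the mask raises the optimal amplification of the squared gap from $(1+\theta)/(1-\theta)$ to $1/(1-2\theta)$. Above the threshold, the RGI minimizer is still correct when there is no gap, but finding it can take exponentially many masked inversions. We have not determined the exact mask-free factor for $\theta<1/2$ when $m<k+k/(4\theta)$.

## Appendix A: Proof of Theorem 1

For $u\in X$, let $e(u)$ be $u-x$ with its $k$ largest entries in absolute value set to zero. Then $\|e(u^*)\|^2\le\Delta$. The vectors $e(u)-e(u')$ and $u-u'$ agree outside $2k$ pixels, so

$$\|e(u)-e(u')\|^2\ge(1-\theta_{2k}(G))\,\|u-u'\|^2. \tag{4}$$

Hence $e(u)\mapsto u$ is well defined and $(1-\theta)^{-1/2}$-Lipschitz. By the theorem of Kirszbraun (1934), a Lipschitz map from a subset of Euclidean $\mathbb R^N$ into $\mathbb R^N$ extends to all of $\mathbb R^N$ with the same constant. Let $\hat u$ be the value of such an extension at $0$. Then $\|\hat u-u^*\|^2\le\|e(u^*)\|^2/(1-\theta)$, as required.

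For the converse, choose $\theta'\in(0,\theta)$ with $A<1/(1-\theta')$. Let $h$ equal $1$ on a set $S$ of size $k$ and $b>0$ elsewhere, where $(N-k)b^2=k(1-\theta')/\theta'$. Then $\|h\|^2=k/\theta'$. For large $N/m$, we have $b\le1$ and $\|h\|_{(m)}^2\le k+mb^2\le\theta\|h\|^2$.

Take $x=\frac12\mathbf 1$ and $G(z)=x+zh/2$ on $[-1,1]$. Both choices $u^*=G(\pm1)$ have $\Delta=(1-\theta')\|h\|^2/4$. Every estimate has squared error at least $\|h\|^2/4>A\Delta$ for one of them. ∎

## Appendix B: Proofs of Theorems 2 and 4

We use two standard facts. First, if $\pi\in[0,1]^N$ and $\sum_i\pi_i\le m$, then

$$\sum_i\pi_ih_i^2\le\|h\|_{(m)}^2. \tag{5}$$

Second, run projected gradient descent with step $\eta=T^{-1/2}$ on a compact convex set of diameter $R$. Let the losses $\ell_r$ be affine, chosen arbitrarily, with gradients of norm at most $\Lambda$. Then every point $\zeta$ of the set satisfies (Zinkevich, 2003)

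$$\frac1T\sum_{r=1}^T\big(\ell_r(\zeta^{r})-\ell_r(\zeta)\big)\le\frac{R^2+\Lambda^2}{2\sqrt T}, \tag{6}$$

where $\zeta^r$ is the $r$-th iterate.

### B.1 A one-pixel inequality

**Lemma 1.** *Let $0<\theta\le1/2$. For every belief and every $v$, the function $P$ in Equation 3 has nonnegative expectation under that belief.*

*Proof.* Put $\tau=t-\mu$ and $w_0=(\theta-q)_+$. We have $\mathbb E\tau=0$ and $\mathbb E[\pi\tau]=\alpha\Gamma$, so the terms linear in $v-\mu$ cancel. This leaves

$$\mathbb EP=(\mathbb E\pi-\theta+w_0)(v-\mu)^2+\mathbb E\big[(\pi-1+\theta-w_0)\tau^2\big]+\mathbb E[(1-\xi)t^2].$$

The first term is nonnegative, because $\mathbb E\pi\ge q$ and $w_0\ge\theta-q$. Since $\theta-w_0=\alpha q$, the second term equals

$$\alpha\Big(q\,\mathbb E[\xi\tau^2]-(1-q)\,\mathbb E[(1-\xi)\tau^2]\Big).$$

Now $\Gamma=\mathbb E[\xi\tau]=-\mathbb E[(1-\xi)\tau]$. The Cauchy–Schwarz inequality gives $q\,\mathbb E[\xi\tau^2]\ge\Gamma^2$. Moreover,

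$$(1-q)\,\mathbb E[(1-\xi)\tau^2]=\Gamma^2+(1-q)^2\operatorname{Var}(t\mid\xi=0)\le\Gamma^2+\mathbb E[(1-\xi)t^2],$$

where the variance term is read as zero if $q=1$. As $\alpha\le1$, the second and third terms have a nonnegative sum. ∎

### B.2 Proof of Theorem 2

**(i)** Consider one round. Completing the square shows that the call minimizes $\sum_if_i(v_i)+\eta\|v-\mu\|^2$ over $v\in X-x$. Since $t^*\in X-x$,

$$\sum_i\big(f_i(v_i)-f_i(t_i^*)\big)\le\eta\|t^*-\mu\|^2\le4\eta N. \tag{7}$$

The inequality $(q-2\theta)^2\ge0$ gives $1-\alpha\le q/(4\theta)$. Therefore

$$\sum_i\pi_i(\xi_i^*)\le k+\sum_i(1-\alpha_i)\le k+\frac k{4\theta}\le m.$$

The vector $v-t^*$ is a difference of two generated images. Equation 5 thus gives $\sum_i(\pi_i(\xi^*_i)-\theta)(v_i-t_i^*)^2\le0$. Substituting this and Equation 7 into Equation 3 yields

$$\sum_iP_i(\xi_i^*,t_i^*)\le\Delta+4\eta N-(1-2\theta)\|t^*-\mu\|^2. \tag{8}$$

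The point $\zeta^*=(\phi(\xi_i^*,t_i^*))_i$ lies in $\mathcal B$. The diameter of $\mathcal K$ and the coefficients of each $P_i$ are bounded by absolute constants, so $R^2+\Lambda^2\le CN$. By Lemma 1, each round's loss is nonnegative at that round's iterate. Equation 6 then shows that the left side of Equation 8 averages at least $-CN/\sqrt T$ over the rounds. By convexity,

$$(1-2\theta)\|t^*-\bar\mu\|^2\le\Delta+CN/\sqrt T .$$

**(ii)** Restrict the belief at pixel $i$ to $\xi=\xi_i^*$. Use $f(t)=\theta(1-\xi)(t-\mu)^2$, so the call has $w_i=\theta(1-\xi_i^*)+\eta$ and $y=x+\mu$. Replace Equation 3 by

$$P=(\xi-\theta)(v-t)^2+f(v)-f(t)+(1+\theta)(1-\xi)t^2-(1-\theta)(t-\mu)^2.$$

Its expectation is $(1-\theta)(v-\mu)^2$ if $\xi=1$, and $(1+\theta)\mu^2$ if $\xi=0$. Both are nonnegative. Equation 5 with $\pi=\xi^*$, together with Equation 7, gives

$$\sum_iP_i(\xi_i^*,t_i^*)\le(1+\theta)\Delta+4\eta N-(1-\theta)\|t^*-\mu\|^2 .$$

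Averaging as in (i) completes the proof. ∎

### B.3 Proof of Theorem 4

Let $\kappa=1-2\theta$. We restrict beliefs to $q\le1/2$ and use Equation 3 with $1/2$ in place of $\theta$, also in $\alpha$ and $f$. Then $\alpha=1$ and

$$P(\xi,t)=(\xi-\tfrac12)(v-t)^2+f(v)-f(t)+(1-\xi)t^2 .$$

**The algorithm.** Keep weights $\omega\in[0,1]^N$, initially all one, and run at most $2k+1$ epochs of $T$ rounds. In each round, one inversion call minimizes $\sum_i\omega_if_i(v_i)+\eta\|v-\mu\|^2$. Each pixel then takes a projected gradient step on its own $P_i$, within $\mathcal K\cap\{q\le1/2\}$.

Let $\bar P_i$ be the average of $P_i$ over the epoch. By Lemma 1 and Equation 6, $\bar P_i\ge-\epsilon$ on $\mathcal K\cap\{q\le1/2\}$, where $\epsilon=C/\sqrt T$. Define the scores

$$g_i=\epsilon+\min_{|t|\le1}\bar P_i(0,t)\ge0 .$$

Stop if every $\omega_ig_i$ vanishes. Otherwise multiply each $\omega_i$ by $1-g_i/g_{\max}$, where $g_{\max}=\max_{i:\,\omega_i>0}g_i$. At the end, return the oracle answer $u$ with the smallest $\|e(u)\|$, where $e$ is as in Appendix A.

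**Some answer is accurate.** For $i\notin S$, we have $\bar P_i(0,t_i^*)\ge g_i-\epsilon$. For $i\in S$, consider the belief with mass $1/2$ at $(1,t_i^*)$ and mass $1/2$ at the minimizer defining $g_i$. It has $q=1/2$, so $\bar P_i(1,t_i^*)\ge-g_i-\epsilon$.

Suppose that an epoch starts with the invariant

$$\sum_{i\notin S}(1-\omega_i)\le\sum_{i\in S}(1-\omega_i), \tag{9}$$

which holds initially. Then the numbers $\pi_i=\omega_i\xi_i^*+(1-\omega_i)/2$ sum to at most $k$. By Equation 5,

$$\sum_i\omega_i(\xi_i^*-\tfrac12)(v_i-t_i^*)^2\le-\tfrac\kappa2\|v-t^*\|^2 .$$

Equation 7 holds with $\omega_if_i$ in place of $f_i$. Put $D=\Delta+(\epsilon+4\eta)N$. Comparing our lower and upper bounds on $\sum_i\omega_i\bar P_i(\xi_i^*,t_i^*)$ gives

$$\sum_{i\notin S}\omega_ig_i-\sum_{i\in S}\omega_ig_i\le D-\frac\kappa{2T}\sum_{r=1}^T\|v^r-t^*\|^2 .$$

If every answer in the epoch has squared error above $2D/\kappa$, the left side is negative. The algorithm then does not stop, preserves Equation 9, and sets a new weight to zero. But Equation 9 implies $\sum_i(1-\omega_i)\le2k$, so this can happen at most $2k$ times. Hence some answer $u$ has $\|u-u^*\|^2\le2D/\kappa$.

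**The returned answer is accurate.** We have $\|e(\hat u)\|\le\|e(u)\|\le\|(u-x)_{S^c}\|\le\sqrt{2D/\kappa}+\sqrt\Delta$. Since $\theta_{2k}(G)\le2\theta$, Equation 4 gives

$$\sqrt\kappa\,\|\hat u-u^*\|\le\sqrt{2D/\kappa}+2\sqrt\Delta\le(2+\sqrt2)\sqrt{D/\kappa}.$$

Finally, $(2+\sqrt2)^2<12$. ∎

## Appendix C: Proof of Theorem 3

We hide a random true image among fixed decoys. For any one call, some decoy will fit at least as well as the truth with overwhelming probability.

### C.1 Construction

Let $\theta_0=1/(2+2\beta)$ in the mask-free case, and $\theta_0=1/(1+2\beta)$ in the masked case. Since $A<A^*$, we can choose $\beta\ge0$ with

$$\theta_0<\theta,\qquad 1+\beta>A\beta. \tag{10}$$

We take $\beta=0$ in the mask-free case with $\theta>1/2$. In every other case, $\beta>0$.

Let $L$ be a large integer, and put

$$\varepsilon=\frac1{2L},\qquad n=Lk,\qquad m=Bk,\qquad b=\sqrt{\beta\varepsilon}\le1,\qquad j=\lfloor\varepsilon^2n\rfloor .$$

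Thus $N=2n$ and $\varepsilon n=k/2$. Below, $o(1)$ refers to $\varepsilon\to0$, with $k$ sufficiently large in terms of $\varepsilon$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\beta$ and $B$. An event is *rare* if its probability is at most $e^{-c'k}$ for large $k$, where $c'>0$ depends only on $\beta$, $B$ and $\varepsilon$.

**The truth.** In the mask-free case, each $i\in[n]$ belongs to $S$ independently with probability $\varepsilon$. In the masked case, $S\subset[n]$ is a fixed set of size $\lfloor k/2\rfloor$. Let $t\in\mathbb R^n$ have independent uniform signs, with $|t_i|=1$ on $S$ and $|t_i|=b$ elsewhere. Its coordinates are independent and symmetric. They satisfy $\mathbb Et_i^2\ge\gamma$, where $\gamma=\varepsilon$ in the mask-free case and $\gamma=b^2$ in the masked case.

**The decoys.** In the mask-free case, let $\sigma_i=(\mathbb Et_i^2)^{1/2}$. In the masked case, let $\sigma_i=0$ on $S$ and $\sigma_i=b$ elsewhere. In both cases, $\sigma_i^2\le\mathbb Et_i^2$ and $\sigma_i^2\le(1+\beta)\varepsilon$.

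Let $\mathcal A=\{0,\pm b,\pm1\}$. Consider all pairs $(J,a)$ with $J\subset[n]$, $|J|=j$ and $a\in\mathcal A^J$. Their number is at least $3^j$ and at most $\exp(O(\varepsilon^2\log(1/\varepsilon))\,n)$. Assign to each pair a vector $\chi^{J,a}\in\{\pm1\}^n$, so that the vectors of distinct pairs have inner product at most $n/2$ in absolute value. A random assignment works, since each condition fails with probability at most $2e^{-n/8}$.

Each pair gives two decoys. Start from $u^\circ=\pm\,\sigma\odot\chi^{J,a}$, and obtain $u$ by overwriting the entries in $J$ with $a$. Let $U$ be the set of all decoys. Note that

$$\|u-u^\circ\|\le2\sqrt j=o(\sqrt{\varepsilon n}). \tag{11}$$

**The generator.** Let $d=\lceil\log_2|U|\rceil+1$, which is at most $k$ for small $\varepsilon$. Label the orthants of $[-1,1]^d$ with decoys, so that every decoy labels some orthant with $z_1\ge0$. Choose an orthant with $z_1\le0$ uniformly at random, independently of $t$, and replace its label by $t$. We call this the hidden orthant.

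Let $u(z)$ be the label at $z$, with zero coordinates counted as positive, and let $s(z)=\min_l|z_l|$. Define

$$x=\tfrac12\mathbf 1_N,\qquad G(z)=x+\tfrac12\big(s(z)\,u(z),\ (1-s(z))\mathbf 1_n\big),\qquad u^*=x+\tfrac12(t,0).$$

Since $s$ vanishes where orthants meet, $G$ is continuous and piecewise linear. Its values lie in $[0,1]^N$, and $u^*$ is its value at the outer vertex of the hidden orthant. Let $G_0$ be the generator before the relabeling.

### C.2 The instance belongs to the class

**Lemma 2.** *For small enough $\varepsilon$, outside a rare event, $\big||S|-\varepsilon n\big|\le\varepsilon^{3/2}n$, $t\notin U$, and $\theta_m(G)\le\theta$.*

*Proof.* The bound on $|S|$ follows from Hoeffding's inequality. It gives $|S|\le k$ and $\|t\|^2=(1+\beta+o(1))\varepsilon n$.

*Two decoys.* The sign vectors of two differently indexed decoys differ in at least $n/4$ places. At least $n/8$ of these have $\sigma_i^2\ge\gamma=\Omega(\varepsilon)$. So the difference of the unedited vectors has squared norm $\Omega(\varepsilon n)$, while its squared $(m)$-norm is $O(\varepsilon m)=O(\varepsilon^2n)$. By Equation 11, the decoys are distinct and $\|u-u'\|_{(m)}^2=o(1)\|u-u'\|^2$.

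*A decoy and the truth.* Given $S$, the quantity $\langle u^\circ,t\rangle$ is a sum of random signs whose squared coefficients total $O(\varepsilon^2n)$. Its absolute value exceeds $\varepsilon^{3/2}n$ with probability at most $2e^{-\Omega(\varepsilon n)}$. For small $\varepsilon$, the union of these events over $U$ is rare. Outside it, Equation 11 gives

$$\|u-t\|^2=\|\sigma\|^2+\|t\|^2+o(\varepsilon n)=(1/\theta_0+o(1))\,\varepsilon n .$$

In particular, $t\notin U$. All entries of $u^\circ$ and of $t_{S^c}$ are $O(\sqrt\varepsilon)$, so

$$\|u-t\|_{(m)}\le\sqrt{|S|}+O(\sqrt{\varepsilon m})+2\sqrt j=(1+o(1))\sqrt{\varepsilon n}.$$

Thus $\|u-u'\|_{(m)}^2\le(\theta_0+o(1))\|u-u'\|^2$ for all $u,u'\in U\cup\{t\}$.

*Two arbitrary images.* Twice their difference has the form $h+r$, where

$$h=\big(s(u-u'),\ (s'-s)\mathbf 1_n\big),\qquad r=\big((s-s')u',\ 0\big).$$

Since $m/n=o(1)$, bounding the two blocks separately gives $\|h\|_{(m)}^2\le(\theta_0+o(1))\|h\|^2$. Also $\|r\|=|s-s'|\,O(\sqrt{\varepsilon n})$, whereas $\|h\|\ge|s-s'|\sqrt n$. Hence $\|r\|\le o(1)\|h\|$, and $\theta_m(G)\le\theta_0+o(1)\le\theta$. ∎

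### C.3 One call does not reveal the truth

**Lemma 3.** *Fix $(w,y)$. Outside an event that is rare uniformly in $(w,y)$, Equation 1 has the same minimum value for $G$ and $G_0$.*

*Proof.* At the image with label $u$ and parameter $s$, the objective is a function of $s$ alone plus

$$s\sum_{i\le n}F_i^s(u_i),\qquad\text{where } F_i^s(a)=s\,p_ia^2+c_ia,\quad p_i=\frac{w_i}4,\quad c_i=w_i(x_i-y_i).$$

It suffices to show that, for every $s\in[0,1]$, some decoy $u$ has $\sum_iF_i^s(u_i)\le\sum_iF_i^s(t_i)$.

Let $\nu_i(s)=sp_i+|c_i|$. These functions are affine, so $[0,1]$ splits into at most $n^2$ closed intervals on each of which they admit a fixed ordering. Fix one interval. Let $J$ index the $j$ largest functions, and let $\nu(s)$ be the $j$-th largest.

Given $s$ in the interval, choose $a_i\in\arg\min_{\mathcal A}F_i^s$ for $i\in J$. The two decoys of $(J,a)$ have opposite entries outside $J$, so their linear terms there average to zero. Since $\mathbb Et_i=0$ and $\sigma_i^2\le\mathbb Et_i^2$, one of them satisfies

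$$\sum_iF_i^s(u_i)\le\sum_{i\in J}\min_{\mathcal A}F_i^s+\sum_{i\notin J}\mathbb EF_i^s(t_i).$$

For $i\in J$, the difference $F_i^s(t_i)-\min_{\mathcal A}F_i^s$ is nonnegative, because $t_i\in\mathcal A$. If $c_it_i\ge0$, it is at least $F_i^s(t_i)-F_i^s(0)\ge\nu(s)t_i^2$. Consequently $\sum_iF_i^s(t_i)-\sum_iF_i^s(u_i)$ is at least

$$Z(s)=\nu(s)\sum_{i\in J}t_i^2\,1\{c_it_i\ge0\}+\sum_{i\notin J}\big(F_i^s(t_i)-\mathbb EF_i^s(t_i)\big).$$

The function $Z$ is affine on the interval, so it is enough to check $Z\ge0$ at the endpoints. If $\nu(s)=0$, then $Z(s)=0$. Otherwise $Z(s)$ is a sum of $n$ independent terms, each confined to an interval of length $2\nu(s)$. By symmetry of $t_i$, its mean is at least $\gamma j\nu(s)/2$. Hoeffding's inequality gives

$$\Pr\big(Z(s)<0\big)\le\exp\big(-\gamma^2j^2/(8n)\big).$$

The union over at most $2n^2$ endpoints is rare. ∎

### C.4 Completion of the proof

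For each $(w,y)$, fix a minimizer for $G_0$ with $z_1\ge0$. One exists because that half of the cube generates the whole range of $G_0$. Moreover, $G=G_0$ on that half. The oracle for $G$ returns this code whenever it is still a minimizer, and any minimizer otherwise. An evaluation call is answered from the orthant that defines $u(z)$, by a fixed rule.

Fix the algorithm's random bits and run it on $G_0$. Its calls and its output are then independent of $t$ and of the hidden orthant. By Lemma 3, each inversion call has the same answer for $G$ outside a rare event. Each evaluation call falls in the hidden orthant with probability at most $2^{-(d-1)}\le3^{-j}$. So, with $Q$ calls, the runs on $G$ and $G_0$ coincide except with probability $Qe^{-c'k}$.

Let $\hat t$ consist of the first $n$ entries of $2(\hat u-x)$ in the run on $G_0$. Let $e$ be a unit vector whose span contains $\hat t$. By Hoeffding's inequality, the event $\langle e,t\rangle^2>\varepsilon^2n$ is rare. Outside all the exceptional events,

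$$4\|\hat u-u^*\|^2\ge\|t\|^2-\langle e,t\rangle^2\ge(1+\beta-o(1))\,\varepsilon n,\qquad 4\Delta\le\beta\varepsilon n .$$

By Equation 10, a small fixed $\varepsilon$ now gives $\|\hat u-u^*\|^2\ge A\Delta+\delta N$ for some $\delta>0$.

Consider the mask-free case with $\beta=0$. Here $\Delta=0$, and $x-u^*$ has support exactly $S$. Since $\theta_{2k}(G)<1$, every other generated image differs from $u^*$ in more than $2k$ pixels, and hence from $x$ in more than $k$. Only the outer vertex of the hidden orthant generates $u^*$, because $t\notin U$. This proves the uniqueness of $z^*$.

In the same case, the mask $\hat S$ from the run on $G_0$ is independent of $S$. Outside a rare event, $|\hat S\cap S|\le\varepsilon|\hat S|+\varepsilon^{3/2}n$. As $|S|\ge\varepsilon n/2$, the Dice coefficient is at most $2\varepsilon+4\sqrt\varepsilon$, which is at most $\rho$ for small $\varepsilon$.

All the exceptional events together have probability at most $(Q+3)e^{-c'k}$, for a suitable $c'>0$. Average over the algorithm's random bits and condition on the conclusion of Lemma 2, which has probability at least $1/2$. On some instance of the class, the claimed conclusions then fail with probability at most $2(Q+3)e^{-c'k}$. Taking $c=c'/3$ and $Q\le e^{ck}$ completes the proof. ∎
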